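# The Randomness Cost of Client Sampling in Decentralized Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Client sampling finds a $(\delta,\epsilon)$-Goldstein stationary point of an average of $n$ Lipschitz functions with a number of oracle calls that does not grow with $n$. We determine how much randomness in the choice of clients this saving requires. Let $T=L^2\Delta\delta^{-1}\epsilon^{-3}$, where $L$ is the Lipschitz constant and $\Delta$ is the initial gap. Let $\sigma^2$ bound the gradient variance and let $C$ be a large absolute constant. Suppose that $C\delta\epsilon\le\Delta\le\delta L^2/\epsilon$, that the budget of $N$ calls satisfies $C(1+\sigma^2/L^2)T\le N\le nT/C$, and that the dimension is at least a fixed polynomial in $N$ and $\log n$. We prove that $\Theta(T\log(nT/N))$ random bits are then necessary and sufficient.

The lower bound applies to every algorithm whose order of clients comes from a fixed family, where $B$ bits means a family of size $2^B$. It allows exact values and gradients, free communication, and unlimited randomness in the query points. We also show that $\tilde O(d)$ bits suffice in dimension $d$, so a dimension polynomial in $T$ is needed for the lower bound.

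## 1 Introduction

Training a model with nonsmooth activations or penalties on data held by $n$ clients leads to the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\tag{1}$$

where each $f_i$ is $L$-Lipschitz and need not be smooth or convex. The standard target is a $(\delta,\epsilon)$-Goldstein stationary point [19]. Throughout the paper we write

$$T=\frac{L^2\Delta}{\delta\epsilon^3}.$$

On one machine, the online-to-nonconvex conversion of Cutkosky et al. [5] uses $O(T)$ stochastic gradients when $\sigma\le L$. Kornowski [10] proved that zero-respecting algorithms need $\Omega(T)$ calls even with exact gradients.

On a network, the method of Sahinoglu and Shahrampour [16] calls every client in every iteration. Chen, Chen, Gao and Luo [3] avoid this in their method DOC²S by allocating $b$ samples per iteration according to a multinomial distribution. Its sample complexity is $O((b+\sigma^2/L^2)T)$, independently of $n$. The method of Wan et al. [17] also samples clients uniformly. Both analyses use a fresh independent draw in every iteration. In an implementation, the allocation would usually be generated from a short common seed or taken from a repeating timetable. This raises the question of how far the multinomial allocation can be derandomized.

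Existing lower bounds do not answer it. Deterministic algorithms have no dimension-free guarantee for Goldstein stationarity [8], and in fact need exponentially many queries [6, 11]. These results concern algorithms with deterministic query points, and the obstruction is already present for one client. For convex finite sums, Woodworth and Srebro [18] separate fully deterministic from fully randomized algorithms, without quantifying the randomness needed. Koren et al. [9] prove lower bounds for shuffled orders on nonsmooth convex sums. Their bounds concern SGD and use exponential dimension.

In this paper, we give the trade-off between oracle calls and randomness in the order of clients. Assume $C\delta\epsilon\le\Delta\le\delta L^2/\epsilon$, which is the range of [10] up to constants. We prove that an algorithm whose order comes from a fixed family of $2^B$ orders needs

$$\Omega\big(nT\,2^{-O(B/T)}\big)$$

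client visits, once the dimension exceeds a fixed polynomial in $T$, $\log n$ and its number of calls. Thus $O(T)$ bits save only a constant factor over full participation, and reaching $O(T)$ calls for large $n$ takes $\Omega(T\log n)$ bits. Sampling one of $n/b$ fixed groups of clients matches the bound. With Nisan's generator [15], the same method needs only $\tilde O(d)$ bits. Table 1 collects these results.

**Table 1.** Oracle calls and randomness in the order of clients, for $C\delta\epsilon\le\Delta\le\delta L^2/\epsilon$ and $\max\{1,\sigma^2/L^2\}\le b\le n/C$.

| Method | Oracle calls | Random bits | Dimension |
|---|---|---|---|
| Full participation | $O(nT)$ | $0$ | any |
| DOC²S [3] | $O(bT)$ | entropy at least $b\log_2(n/b)$ per iteration | any |
| Theorem 1(a) | $O(bT)$ | $O(T\log(n/b))$ | any |
| Theorem 1(b) | $O(bT)$ | $\tilde O(d)$ | any |
| Lower bound (Theorem 2) | at most $bT$ | $\Omega(T\log(n/b))$ | $d\ge\mathrm{poly}(bT,\log n)$ |

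The lower bound uses local functions that read from the query point which clients helped to produce it. They use this record to predict the order, and they place the next useful gradient on clients that will not be visited soon. We borrow several ideas. The outer chain is that of Carmon et al. [2], and placing an inner chain in each of its links follows Kornowski [10]. Koren et al. [9] store past samples in the iterates of SGD. Our prediction uses exponential weights [13], and our tie-breaking is an isolation argument in the style of [14]. The new ingredient is a record that an arbitrary algorithm can neither erase nor forge, in polynomial dimension.

## 2 Preliminaries

### 2.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $(x)_+=\max\{x,0\}$. The notation $O,\Omega,\Theta$ hides absolute constants, and $\tilde O$ also hides logarithms of $n$, $d$ and $T$.

**Assumption 1.** Each $f_i$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.

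**Assumption 2.** A call to client $i$ at a point $\mathbf x$ where $f_i$ is differentiable returns an independent unbiased estimate $\nabla F_i(\mathbf x;\xi)$ of $\nabla f_i(\mathbf x)$ with variance at most $\sigma^2$.

**Assumption 3.** We have $n\ge4$ and $C_0\delta\epsilon\le\Delta\le\delta L^2/\epsilon$, where $C_0=2\cdot10^7$.

The lower bound is proved for the stronger *exact oracle*, which returns $f_i(\mathbf x)$ and, if it exists, $\nabla f_i(\mathbf x)$.

### 2.2 Goldstein Stationary Points

**Definition 1** ([19]). Let $\partial_\delta f(\mathbf x)$ be the convex hull of the Clarke subdifferentials of $f$ at all points within distance $\delta$ of $\mathbf x$. Let $\|\nabla f(\mathbf x)\|_\delta$ be the smallest norm in this set. The point $\mathbf x$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\|\nabla f(\mathbf x)\|_\delta\le\epsilon$.

An algorithm *succeeds* if, on every instance, it outputs such a point with probability at least $1/2$.

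### 2.3 Client Schedules

An algorithm proceeds in *visits*. In a visit it picks a client and calls that client one or more times. Each choice may depend on all previous answers from all clients and on unlimited internal randomness. This covers decentralized methods on any network, after listing simultaneous calls in a fixed order. The *schedule* is the sequence of visited clients.

**Definition 2.** An algorithm has a *$B$-bit schedule* if there is a set $\mathcal S$ of at most $2^B$ sequences, independent of the local functions, such that on every instance the schedule lies in $\mathcal S$ with probability at least $0.9$.

A schedule generated from a seed of $B$ bits qualifies, and the member of $\mathcal S$ may even be chosen adaptively. A schedule $\pi$ with an instance-independent law $p$ of Shannon entropy $\mathsf H$ is a $10\mathsf H$-bit schedule. Indeed, Markov's inequality gives $p(\pi)\ge2^{-10\mathsf H}$ with probability at least $0.9$.

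## 3 The Algorithm Design

Fix an integer $r\ge0$ with $2^r\le n$ and put $b=n/2^r$. Partition the clients into $2^r$ groups of size at most $2b$. Algorithm 1 runs the conversion of [5] with one random group per iteration. Its parameters are

$$E=\Big\lceil\frac{32\Delta}{\delta\epsilon}\Big\rceil,\quad S=\Big\lceil\frac{6400L^2}{\epsilon^2}\Big\rceil,\quad D=\frac{\delta}{2S},\quad \mu=\min\Big\{\frac\delta2,\frac\Delta L\Big\},\quad \eta=\frac{D}{L\sqrt{6S}}.$$

The number of iterations is $M=ES$, and Assumption 3 gives $T\le M=O(T)$. The map $\mathrm{clip}$ projects onto the ball of radius $D$. The map $\mathrm{round}$ moves each coordinate toward zero to the nearest multiple of $D/(S\sqrt d)$.

**Algorithm 1 (group sampling).**

1. Set $\mathbf x=\mathbf 0$.
2. For each of $E$ epochs, set $\mathbf v=\mathbf 0$ and repeat the following $S$ times.
   - Draw $\omega$ uniformly from $[0,1]$ and $\boldsymbol\nu$ uniformly from the unit ball. Put $\mathbf w=\mathbf x+\omega\mathbf v$.
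   - Read $r$ *scheduling bits* to choose a group $\mathcal G$.
   - Compute $\mathbf g=\frac1b\sum_{i\in\mathcal G}\nabla F_i(\mathbf w+\mu\boldsymbol\nu;\xi_i)$.
   - Set $\mathbf x\leftarrow\mathbf x+\mathbf v$ and then $\mathbf v\leftarrow\mathrm{round}(\mathrm{clip}(\mathbf v-\eta\mathbf g))$.
3. Output the starting point of a uniformly random epoch.

**Remark 1.** On a connected network, an iteration takes one broadcast and one summation along a spanning tree. The rounding confines the algorithm to finitely many states. This lets us apply a generator for bounded-space computation, as is done for streaming algorithms [7].

## 4 The Hard Instance Design

Consider an algorithm that makes at most $Q$ calls. Set

$$K=\Big\lfloor\frac{\Delta}{C_0\delta\epsilon}\Big\rfloor,\qquad W=\Big\lfloor\frac{L^2}{C_0\epsilon^2}\Big\rfloor,\qquad m=KW.\tag{2}$$

Assumption 3 gives $1\le K\le W$ and $T/(4C_0^2)\le m\le T$. We divide the *levels* $1,\dots,m$ into blocks $I_a=\{(a-1)W+1,\dots,aW\}$ for $a\in[K]$. With $P_0$ a sufficiently large absolute constant, let

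$$P=\max\{Q,T,\ln n,P_0\},\qquad \kappa=P^{-4},\qquad\tau=P^{-18},\qquad R=P^2,\qquad d\ge P^{50}.$$

**Legal words.** A *word* is a finite sequence of clients, and $hj$ is the word $h$ followed by $j$. A *rule* assigns to each word $h$ of length less than $m$ a set $H(h)\subseteq[n]$ with $|H(h)|\ge n/2$. The *legal words* are given by

$$\mathcal W_0=\{\emptyset\},\qquad \mathcal W_k=\{hj:h\in\mathcal W_{k-1},\ j\in H(h)\},\qquad\mathcal W=\textstyle\bigcup_{k=0}^m\mathcal W_k.$$

Note that $\ln(2|\mathcal W|)\le P^2+2$. The construction works for any rule.

**Random data.** Draw vectors $\mathbf e_k$ for $k\in[m]$ and $\boldsymbol\zeta_h$ for nonempty $h\in\mathcal W$ from $\mathcal N(\mathbf 0,\mathbf I/d)$. Draw offsets $o_h$ uniformly from $[0,P^{-7}]$. All draws are independent. For $h\in\mathcal W_k$ with $k\ge1$, put

$$\mathbf u_h=\mathbf e_k+\boldsymbol\zeta_h,\qquad y_h(\mathbf x)=\langle\mathbf u_h,\mathbf x\rangle.$$

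The common parts $\mathbf e_k$ will supply a descent direction valid on a whole ball. The tag $\boldsymbol\zeta_h$ records the word. Averaging several vectors of one level shrinks their tags but does not remove them.

**Reading a point.** Set $z_0=1$. For $k\in[m]$, the value of level $k$ is

$$z_k=\max_{h\in\mathcal W_k}(y_h-\tau)_+-\max_{h\in\mathcal W_k}(-y_h-\tau)_+.\tag{3}$$

The score of a word is $s_h=|y_h|-o_h$. With $\lambda=P^{12}\ln(2|\mathcal W|)$, define for $h\in\mathcal W_k$

$$\phi_h=\Big(e^{\lambda(s_h-\max_{h'\in\mathcal W_k}s_{h'})}-\frac1{2|\mathcal W|}\Big)_+,\qquad\theta_h=\frac{\phi_h}{\sum_{h'\in\mathcal W_k}\phi_{h'}},\tag{4}$$

and put $\theta_\emptyset=1$. On each level the weights $\theta_h$ sum to one. They vanish unless $s_h$ is within $P^{-12}$ of the best score.

**Releasing the next vector.** Let $\chi(z)=\min\{1,(4|z|/\kappa-1)_+\}$, and let $[y]_\tau$ be $y$ clipped to $[-\tau,\tau]$. Define

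$$q_{k,j}=\chi(z_{k-1})\sum_{h\in\mathcal W_{k-1}:\ j\in H(h)}\theta_h\,\frac{n}{|H(h)|}\,[y_{hj}]_\tau.\tag{5}$$

Through this term, client $j$ releases $\mathbf u_{hj}$ only if $j\in H(h)$ and the point is read as $h$.

**The two chains.** The outer chain $\Gamma:\mathbb R^K\to\mathbb R$ is the function of Carmon et al., recalled in Lemma 4. We evaluate it at $\mathbf t=(z_W,z_{2W},\dots,z_{KW})$ and put

$$\mathbf A(\mathbf t)=\frac{\nabla\Gamma(\mathbf t)}{\max\{1,\|\nabla\Gamma(\mathbf t)\|\}}.$$

For the inner chain, let $\psi$ be the odd function with $\psi'(z)=\min\{1,(2-|z|/\kappa)_+\}$. Define $\Lambda=\Lambda_1:\mathbb R^W\to\mathbb R$ by

$$\Lambda_{W+1}=0,\qquad\Lambda_l(\mathbf z)=\Lambda_{l+1}(\mathbf z)+\psi\big(z_l-\Lambda_{l+1}(\mathbf z)\big).$$

For $k\in I_a$, let $c_k$ be the partial derivative of $\Lambda(\mathbf z_{I_a})$ with respect to $z_k$, where $\mathbf z_{I_a}=(z_k)_{k\in I_a}$.

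**The local functions.** Let $\Pi$ be the projection onto the ball of radius $R$. The unscaled instance is

$$g_j=\Gamma(\mathbf t)+\sqrt W\sum_{a=1}^KA_a(\mathbf t)\Big(\Lambda(\mathbf z_{I_a})+\sum_{k\in I_a}c_kq_{k,j}\Big),\qquad f_j(\mathbf x)=g_j(\Pi\mathbf x)+\frac{\|\mathbf x\|}4.\tag{6}$$

## 5 The Complexity Analysis

We first state the guarantee for Algorithm 1 and then turn to the lower bound. The proofs are in the appendices.

### 5.1 Analysis for the Upper Bound

**Theorem 1.** *Suppose Assumptions 1–3 hold and $b\ge\sigma^2/L^2$. Algorithm 1 makes at most $2bM=O(bT)$ calls. In every dimension $d$, it succeeds with either of the following schedules.*

*(a) The scheduling bits are independent and uniform. Then $B=M\log_2(n/b)$.*

*(b) The scheduling bits come from Nisan's generator. Then $B=O((d\log(dT)+\log n)\log T)$.*

### 5.2 Analysis for the Lower Bound

The first lemma shows that a stationary point of (6) must have a nonzero value on the last level.

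**Lemma 1.** *For every rule, the following hold with probability $1-O(1/P)$ over the random data.*

*(a) Each $f_j$ is $101\sqrt W$-Lipschitz, and $f(\mathbf 0)-\inf f\le13K$.*

*(b) Every $\mathbf x$ with $z_m(\Pi\mathbf x)=0$ satisfies $\|\nabla f(\mathbf x)\|_{10^{-5}}\ge1/5$.*

The second shows that the last level can be reached only by spelling out a legal word.

**Lemma 2.** *Fix a rule and an algorithm that makes at most $Q$ exact calls to (6) and outputs $\hat{\mathbf x}$. With probability $1-O(1/P)$ over the random data and the algorithm's randomness, either $z_m(\Pi\hat{\mathbf x})=0$, or the sequence of called clients contains a word of $\mathcal W_m$ as a subsequence.*

The third provides a rule whose words are slow to spell for all schedules in a given family.

**Lemma 3.** *For every family $\mathcal S$ of at most $2^B$ sequences, there is a rule with two properties. No legal word has two equal adjacent letters. Every member of $\mathcal S$ that contains a word of $\mathcal W_m$ as a subsequence has length at least $\frac{nm}{4e}2^{-B/m}$.*

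Together these give the main result.

**Theorem 2.** *Suppose Assumption 3 holds, and let $m=\Theta(T)$ be as in (2). Consider an algorithm with a $B$-bit schedule that makes at most $N$ visits and at most $Q$ exact calls, in dimension $d\ge\max\{Q,T,\ln n,P_0\}^{50}$. If it succeeds on all instances satisfying Assumption 1, then*

$$N\ge\max\Big\{m,\ \frac{nm}{4e}\,2^{-B/m}\Big\}.$$

**Corollary 3.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1–3 hold and*

$$C\Big(1+\frac{\sigma^2}{L^2}\Big)T\le N\le\frac{nT}{C},\qquad d\ge\max\{N,\ln n\}^{50}.$$

*Then the least $B$ for which some algorithm with a $B$-bit schedule succeeds with $N$ calls is*

$$\Theta\Big(T\log\frac{nT}{N}\Big).$$

**Remark 2.** Under these conditions, DOC²S with $b=1$ and $\sigma\le L$ is optimal up to constants in both calls and scheduling bits. For larger $b$, one multinomial allocation has entropy at least $b\log_2n-\log_2b!\ge b\log_2(n/b)$. Group sampling reduces this by a factor of $b$, and Theorem 2 shows that no further reduction in order is possible.

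**Remark 3.** In the setting of Theorem 2, every schedule with $B=O(T)$ needs $\Omega(nT)$ visits, including visits that perform several local steps. This covers any generator with a seed of $O(T)$ bits. When $T\ge n\log n$, it also covers a random order that is drawn once and repeated. The hard instance depends on $\mathcal S$ and has an exponentially long description. The theorem therefore says nothing against cryptographic generators on efficiently computable losses.

**Remark 4.** The family in Definition 2 must be fixed in advance. A selection rule that may use the oracle answers freely can extract randomness from the answers at random query points. In general such a rule does not have a small family.

## 6 Conclusion

In sufficiently high polynomial dimension and in the range of Corollary 3, saving a factor $\varrho$ over the $nT$ calls of full participation costs $\Theta(T\log\varrho)$ bits in the client schedule. By Theorem 1(b), this lower bound requires dimension $\tilde\Omega(T)$. Our construction uses a much larger polynomial, whose degree we did not optimize. The trade-off in intermediate dimensions and the range $\Delta>\delta L^2/\epsilon$ are not settled here.

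## A Some Useful Lemmas

Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds$. Define

$$\Gamma(\mathbf t)=-\Psi(1)\Phi(t_1)+\sum_{a=2}^K\big[\Psi(-t_{a-1})\Phi(-t_a)-\Psi(t_{a-1})\Phi(t_a)\big].$$

**Lemma 4.** *The function $\Gamma$ has the following properties.*

*(a) $\Gamma(\mathbf 0)-\inf\Gamma\le12K$, $\|\nabla\Gamma\|_\infty\le23$, and $\nabla\Gamma$ is $152$-Lipschitz.*

*(b) If $|t_K|<1$, then $\|\nabla\Gamma(\mathbf t)\|\ge1$.*

*(c) $\partial_a\Gamma\le0$ and $|t_a\partial_a\Gamma|=O(1)$. If $a\ge2$, $t_a=0$ and $|t_{a-1}|\le1/2$, then $\partial_a\Gamma=0$.*

*Proof.* Parts (a) and (b) are from [2], with the constants of [1, Lemma 2]. For (c), put $t_0=1$ and differentiate:

$$-\partial_a\Gamma=\Psi(-t_{a-1})\Phi'(-t_a)+\Psi(t_{a-1})\Phi'(t_a)+\Psi'(-t_a)\Phi(-t_{a+1})+\Psi'(t_a)\Phi(t_{a+1}).$$

The last two terms are absent when $a=K$. All factors are nonnegative and bounded. The functions $t\Phi'(t)$ and $t\Psi'(t)$ are bounded, and $\Psi'(0)=0$. ∎

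**Lemma 5.** *The function $\Lambda$ is continuously differentiable, and its partial derivatives $c_l$ satisfy the following.*

*(a) $c_l\ge0$ and $\sum_lc_l\le1$, with equality if $z_W=0$.*

*(b) $|\Lambda|\le2W\kappa$, and $c_l>0$ implies $|z_l|\le2W\kappa$.*

*(c) If $l\ge2$, $z_l=0$ and $c_l>0$, then $|z_{l-1}|>\kappa/2$.*

*(d) Each $c_l$ is $(2W/\kappa)$-Lipschitz with respect to $\|\cdot\|_\infty$.*

*Proof.* Put $\pi_l=\psi'(z_l-\Lambda_{l+1})\in[0,1]$. The chain rule gives

$$c_l=\pi_l\prod_{i<l}(1-\pi_i),\qquad\sum_lc_l=1-\prod_l(1-\pi_l).$$

Since $z_W=0$ gives $\pi_W=1$, part (a) follows.

Part (b) holds because $|\psi|\le3\kappa/2$, and because $\pi_l>0$ forces $|z_l-\Lambda_{l+1}|<2\kappa$.

In (c), we have $|\Lambda_{l+1}|<2\kappa$, so $|\Lambda_l|=|\Lambda_{l+1}-\psi(\Lambda_{l+1})|\le\kappa/2$. Also $\pi_{l-1}<1$, so $|z_{l-1}-\Lambda_l|>\kappa$.

For (d), the argument for (a) shows that each $\Lambda_l$ is $1$-Lipschitz with respect to $\|\cdot\|_\infty$. Hence each $\pi_l$ is $(2/\kappa)$-Lipschitz, and $c_l$ is a product of at most $W$ such factors in $[0,1]$. ∎

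A *branching program* of width $w$ and length $M$ starts in a fixed state and reads $M$ blocks of $r$ bits. It moves among at most $w$ states by an arbitrary function of the step number, the state and the current block. It accepts according to its final state.

**Lemma 6** (Nisan [15]). *For $w,M\ge2$, there is a map from $O((r+\log(wM))\log M)$ bits to $M$ blocks of $r$ bits with the following property. For every such program, replacing uniform blocks by the image of a uniform seed changes the acceptance probability by at most $1/4$.*

## B Proofs for the Upper Bound

### B.1 Proof of Theorem 1

**Part (a).** Let $f_\mu(\mathbf x)=\mathbb E f(\mathbf x+\mu\boldsymbol\nu)$. This function is continuously differentiable, $|f_\mu-f|\le\mu L$, and $\nabla f_\mu(\mathbf x)=\mathbb E\nabla f(\mathbf x+\mu\boldsymbol\nu)\in\partial_\mu f(\mathbf x)$ [12]. Since $\inf f_\mu\ge\inf f$, we have $f_\mu(\mathbf 0)-\inf f_\mu\le2\Delta$.

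Given the past and $\mathbf w$, the vector $\mathbf g$ has mean $\nabla f_\mu(\mathbf w)$. Its second moment is at most $4L^2+2\sigma^2/b\le G^2$, where $G=\sqrt6L$.

Index the iterations of one epoch by $t\in[S]$. Rounding keeps $\|\mathbf v_t\|\le D$ and moves a vector by at most $D/S$. Hence, for every $\mathbf u$ with $\|\mathbf u\|\le D$,

$$\|\mathbf v_{t+1}-\mathbf u\|^2\le\|\mathbf v_t-\eta\mathbf g_t-\mathbf u\|^2+4D^2/S.$$

Sum over $t$, use $\mathbf v_1=\mathbf 0$, and choose the best $\mathbf u$. This gives

$$\sum_t\langle\mathbf g_t,\mathbf v_t\rangle\le-D\Big\|\sum_t\mathbf g_t\Big\|+\frac{5D^2}{2\eta}+\frac\eta2\sum_t\|\mathbf g_t\|^2.$$

Because $\omega$ is uniform, the expectation of the left side is the expected change of $f_\mu$ during the epoch. The martingale $\sum_t(\mathbf g_t-\nabla f_\mu(\mathbf w_t))$ has expected norm at most $G\sqrt S$. The expected change is therefore at most

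$$-D\,\mathbb E\Big\|\sum_t\nabla f_\mu(\mathbf w_t)\Big\|+4DG\sqrt S.$$

Every $\mathbf w_t$ is within $\delta/2$ of the epoch's starting point. Thus $\frac1S\sum_t\nabla f_\mu(\mathbf w_t)$ belongs to $\partial_\delta f$ at that point. Summing over epochs gives

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|_\delta\le\frac{4\Delta}{E\delta}+\frac{4G}{\sqrt S}\le\frac\epsilon4.$$

By Markov's inequality, the output is stationary with probability at least $3/4$. The schedule is determined by $rM$ bits.

**Part (b).** Fix all randomness other than the scheduling bits. This consists of the output epoch, the variables $\omega$ and $\boldsymbol\nu$ of each iteration, and a data sample for each iteration and client.

The next state $(\mathbf x,\mathbf v)$ is now a function of the current state and $r$ bits. Every coordinate of the state is a multiple of $D/(S\sqrt d)$ of absolute value at most $MD$. There are therefore at most $w=(2MS\sqrt d+1)^{2d}$ states. For almost every value of the fixed randomness, all $f_i$ are differentiable at all of the finitely many possible query points.

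Freeze the state at the start of the output epoch, and accept if $\mathbf x$ is stationary. This is a branching program with $\log w=O(d\log(dT))$. Apply Lemma 6 and average over the fixed randomness. The success probability is at least $3/4-1/4$. ∎

## C Proofs for the Lower Bound

### C.1 Proof of Lemma 1

**Step 1: near-orthogonality.** There are at most $e^{2P^2}$ vectors $\mathbf e_k$ and $\boldsymbol\zeta_h$, and $d\ge P^{50}$. By Gaussian concentration and a union bound, with probability $1-O(1/P)$ their Gram matrix is entrywise within $P^{-3}$ of the identity. We assume this event.

Call $\sum_h\beta_h\mathbf u_h$ a combination of *mass* $\sum_h|\beta_h|$. Suppose that, for each $a$, the vector $\mathbf b_a$ is a combination of mass at most one using only levels in $I_a$. Then $\|\mathbf b_a\|^2\le2+4P^{-3}$, and $|\langle\mathbf b_a,\mathbf b_{a'}\rangle|\le4P^{-3}$ for $a\ne a'$. Consequently,

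$$\Big\|\sum_a\alpha_a\mathbf b_a\Big\|\le2\|\boldsymbol\alpha\|\qquad\text{for all }\boldsymbol\alpha\in\mathbb R^K.\tag{7}$$

From now on, statements about gradients hold almost everywhere. In particular, we exclude the hyperplanes $|y_h|=\tau$.

By (3), $\nabla z_k$ is a sum of $n_k\in\{0,1,2\}$ vectors of level $k$. If $n_k=0$, then $|y_h|<\tau$ on the whole level and $z_k=0$. By (7), each $z_k$ and the map $\mathbf t$ are $4$-Lipschitz. The vector $\mathbf A$ is the projection of $\nabla\Gamma$ onto the unit ball, so $\mathbf A(\mathbf t(\mathbf x))$ is $608$-Lipschitz in $\mathbf x$.

**Step 2: the gradient.** On a fixed level, let $\Sigma=\sum_h\phi_h$, so that $\Sigma\ge1/2$. The difference between $s_h$ and the best score is $4$-Lipschitz. Hence

$$\sum_h\|\nabla\phi_h\|\le4\lambda(\Sigma+1/2)\le8\lambda\Sigma,\qquad\sum_h\|\nabla\theta_h\|\le16\lambda\le32P^{14}.$$

Differentiating (6) gives

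$$\nabla g_j=\sum_a\partial_a\Gamma(\mathbf t)\nabla z_{aW}+\sqrt W\sum_aA_a(\mathbf t)\sum_{k\in I_a}c_k(\nabla z_k+\boldsymbol\gamma_{k,j})+\boldsymbol\rho_j,\tag{8}$$

where

$$\boldsymbol\gamma_{k,j}=\chi(z_{k-1})\sum_{h\in\mathcal W_{k-1}:\ j\in H(h)}\theta_h\frac n{|H(h)|}\mathbf 1\{|y_{hj}|<\tau\}\,\mathbf u_{hj}$$

has mass at most $2$. The remainder $\boldsymbol\rho_j$ collects the terms in which $A_a$, $c_k$, $\chi$ or $\theta_h$ is differentiated. Using Lemma 5 and $|q_{k,j}|\le2\tau$, we obtain

$$\|\boldsymbol\rho_j\|\le\sqrt W\Big[608K(2W\kappa+2\tau)+\frac{16mW\tau}\kappa+2K\tau\Big(\frac{16}\kappa+16\lambda\Big)\Big]=O(1/P).$$

**Step 3: part (a).** By (7), (8) and $\|\mathbf A\|\le1$,

$$\|\nabla g_j\|\le92\sqrt K+8\sqrt W+O(1/P).$$

Since $K\le W$ and $\Pi$ is $1$-Lipschitz, $f_j$ is $101\sqrt W$-Lipschitz. Moreover, $g_j(\mathbf 0)=\Gamma(\mathbf 0)$ and

$$|g_j-\Gamma(\mathbf t)|\le\sqrt WK(2W\kappa+2\tau)\le1.$$

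The gap is thus at most $12K+1\le13K$.

For part (b), it suffices to find a unit vector whose inner product with $\nabla f(\mathbf x')$ is at least $1/5$ for almost every $\mathbf x'$ with $\|\mathbf x'-\mathbf x\|<10^{-4}$. This is because null sets may be ignored in forming Clarke subdifferentials [4, Theorem 2.5.1].

**Step 4: part (b) for $\|\mathbf x\|\le R-1$.** Here $t_K(\mathbf x)=z_m(\mathbf x)=0$. By Lemma 4, $\boldsymbol\alpha=-\mathbf A(\mathbf t(\mathbf x))$ is a nonnegative unit vector. For $k\in I_a$, set $p_k=\alpha_a$ if $k=aW$, and $p_k=\alpha_a/\sqrt W$ otherwise. Let $\mathbf p=\sum_kp_k\mathbf e_k$. Since $\sum_kp_k^2\le2$, we have $\|\mathbf p\|\le2$ and

$$\langle\mathbf u_h,\mathbf p\rangle=p_k+O(P^{-3}\sqrt m)\qquad(h\in\mathcal W_k).$$

Evaluate (8) at $\mathbf x'$ and average over $j$, writing $g=\frac1n\sum_jg_j$. Let $\bar\gamma_k\ge0$ be the sum of the coefficients in $\frac1n\sum_j\boldsymbol\gamma_{k,j}$. The two main terms of (8) have total mass $O(m)$. Also $A_a\le0$ and $\sqrt Wp_k\ge\alpha_a$ for $k\in I_a$. Therefore

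$$\langle\nabla g(\mathbf x'),\mathbf p\rangle\le\sum_a\alpha_a\Big[n_{aW}\,\partial_a\Gamma+A_a\sum_{k\in I_a}c_k(n_k+\bar\gamma_k)\Big]+O(1/P).$$

We claim that each bracket is at most $A_a$. Both of its terms are nonpositive, so the claim holds if $A_a=0$. It also holds if $n_{aW}\ge1$, because $\partial_a\Gamma\le A_a\le0$.

In the remaining case, $t_a=0$ and $\partial_a\Gamma\ne0$. Lemma 5(a) gives $\sum_{k\in I_a}c_k=1$. Take any $k\in I_a$ with $c_k>0$ and $n_k=0$. Then $z_k=0$, and we have $|z_{k-1}|>\kappa/2$. This follows from Lemma 5(c) if $k$ is not the first level of its block, and from Lemma 4(c) or $z_0=1$ if it is. Hence $\chi(z_{k-1})=1$. All indicators in $\boldsymbol\gamma_{k,j}$ equal one, so

$$\bar\gamma_k=\sum_{h\in\mathcal W_{k-1}}\theta_h\cdot\frac1n\sum_{j\in H(h)}\frac n{|H(h)|}=1.$$

Thus $n_k+\bar\gamma_k\ge1$ whenever $c_k>0$, which proves the claim.

Adding the radial term, we conclude that

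$$\langle\nabla f(\mathbf x'),\mathbf p\rangle\le\langle\boldsymbol\alpha,\mathbf A(\mathbf t(\mathbf x'))\rangle+\tfrac12+O(1/P)\le-1+0.0608+\tfrac12+O(1/P)\le-\tfrac25.$$

The unit vector $-\mathbf p/\|\mathbf p\|$ has the required property.

**Step 5: part (b) for $\|\mathbf x\|>R-1$.** First suppose $\|\mathbf x'\|<R$. At $\mathbf x'$ we have

$$|\langle\nabla z_k,\mathbf x'\rangle|\le|z_k|+\tau,\qquad|\langle\boldsymbol\gamma_{k,j},\mathbf x'\rangle|\le2\tau.$$

Lemmas 4(c) and 5(b), together with (8), give $|\langle\nabla g(\mathbf x'),\mathbf x'\rangle|\le O(K)+O(1/P)\|\mathbf x'\|$. If instead $\|\mathbf x'\|>R$, then $g\circ\Pi$ has zero radial derivative at $\mathbf x'$. Since $\|\mathbf x'\|\ge P^2-2$, in both cases

$$\Big\langle\nabla f(\mathbf x'),\frac{\mathbf x'}{\|\mathbf x'\|}\Big\rangle\ge\frac14-O(1/P).$$

Replacing $\mathbf x'/\|\mathbf x'\|$ by $\mathbf x/\|\mathbf x\|$ costs $O(\sqrt W/R)=O(1/P)$. So $\mathbf x/\|\mathbf x\|$ has the required property. ∎

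### C.2 Proof of Lemma 2

We run the algorithm against a simulated oracle that uses few of the hidden vectors. We then show that the simulated and true runs agree with high probability.

**Step 1: the simulation.** The simulation maintains a set $\mathcal K\subseteq\mathcal W$ of *known* words, initially $\{\emptyset\}$. Write $\mathcal K_k=\mathcal K\cap\mathcal W_k$. Let $z_k^{\mathcal K}$ be (3) with the maxima taken over $\mathcal K_k$, and let it be zero if $\mathcal K_k$ is empty. On a call to client $j$ at a point with projection $\mathbf x$, the simulation acts as follows.

1. It *selects* the empty word. On each level $1\le k<m$ with $|z_k^{\mathcal K}(\mathbf x)|\ge\kappa/4$, it also selects every $h\in\mathcal K_k$ with $s_h(\mathbf x)\ge\max_{h'\in\mathcal K_k}s_{h'}(\mathbf x)-P^{-12}$.
2. It forms a function from $f_j$ by replacing each $z_k$ with $z_k^{\mathcal K}$ and keeping only selected words in (4) and (5). It answers with the value and gradient of this function.
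3. It adds $hj$ to $\mathcal K$ for each selected $h$ with $j\in H(h)$.

If the third step would leave more than $P^2$ known words on some level, the simulation aborts without answering and without changing $\mathcal K$.

By induction, every known word is a subsequence of the clients called so far. Also, the run up to any call or output has used $\mathbf u_h$ only for words $h$ known at that time.

**Step 2: agreement at typical points.** For $h\in\mathcal W_k\setminus\mathcal K$, define

$$\tilde{\mathbf u}_h=\mathbf u_h-\frac1{|\mathcal K_k|+1}\sum_{h'\in\mathcal K_k}\mathbf u_{h'}.$$

Call $\mathbf x$ *typical* for $\mathcal K$ if $|\langle\tilde{\mathbf u}_h,\mathbf x\rangle|<P^{-21}$ for all unknown legal words $h$. This is an open condition.

Let $\mathbf x$ be typical, and put $Y^\pm=\max_{h'\in\mathcal K_k}(\pm y_{h'})_+$, with value zero if $\mathcal K_k$ is empty. Since $|\mathcal K_k|\le P^2$, every unknown word $h$ on level $k$ satisfies

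$$\pm y_h<\Big(1-\frac1{P^2+1}\Big)Y^\pm+P^{-21}\le\max\{Y^\pm,\tau\}.\tag{9}$$

It follows that $z_k=z_k^{\mathcal K}$ near $\mathbf x$.

If $|z_k(\mathbf x)|<\kappa/4$, then $\chi(z_k)=0$ near $\mathbf x$. Otherwise $Y=\max\{Y^+,Y^-\}\ge\kappa/4$. The first inequality in (9) then gives, for every unknown $h$ on level $k$,

$$s_h\le|y_h|<Y-\frac{P^{-6}}8+P^{-21}<Y-P^{-7}-P^{-12}\le\max_{h'\in\mathcal K_k}s_{h'}-P^{-12}.$$

Thus every unselected word on this level, known or not, scores more than $P^{-12}$ below the best word. Near $\mathbf x$, it has weight zero and does not affect the other weights.

The function formed by the simulation therefore coincides with $f_j$ near the query point, and the answer is correct.

**Step 3: all points are typical.** Fix a set $\mathcal K$. For $h\in\mathcal W_k\setminus\mathcal K$ and $h''\in\mathcal K_k$, the covariance of $\tilde{\mathbf u}_h$ and $\mathbf u_{h''}$ is

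$$\Big(1-\frac{|\mathcal K_k|+1}{|\mathcal K_k|+1}\Big)\frac{\mathbf I}d=0.$$

Different levels are independent. Hence $\tilde{\mathbf u}_h$ is independent of $(\mathbf u_{h'})_{h'\in\mathcal K}$. It is a centered Gaussian vector with covariance at most $2\mathbf I/d$.

Consider the event that a given call, or the output, is reached with known set $\mathcal K$. By Step 1, this event and the corresponding point are determined by the algorithm's randomness, the offsets and $(\mathbf u_{h'})_{h'\in\mathcal K}$. Conditionally on these data, $\langle\tilde{\mathbf u}_h,\mathbf x\rangle$ is a centered Gaussian of variance at most $2R^2/d$, where $\mathbf x$ is the projected point. The probability that some projected query or output is not typical is thus at most

$$2(Q+1)|\mathcal W|\exp\Big(-\frac{P^{-42}d}{4R^2}\Big)\le2(P+1)e^{P^2+2-P^4/4}=O(1/P).$$

**Step 4: the simulation does not abort.** For a nonempty word $h$, let $\mathcal E_{i,h}$ be the event that call $i$ selects $h$ for the first time and also selects another word of the same level.

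Consider a modified simulation that ignores $h$ in the selection step, so that $h$ is neither selected nor included in the maximum score. This run does not depend on $o_h$. Removing an unselected word changes neither the selected set nor the answer. Hence the two runs coincide until the first call that selects $h$. In particular, $h$ becomes known in one run if and only if it becomes known in the other.

On $\mathcal E_{i,h}$, the modified run reaches call $i$ with $h$ known. At that call, $|y_h|-o_h$ is within $P^{-12}$ of the best score among the other known words of its level. Both $|y_h|$ and this best score are determined without $o_h$, which is uniform on an interval of length $P^{-7}$. Therefore

$$\Pr(\mathcal E_{i,h})\le2P^{-5}\Pr(h\text{ becomes known}).$$

At most $mP^2$ nonempty words ever become known. Summing over $h$ and $i\le Q$ bounds the probability of any such event by $2QmP^{-3}\le2/P$.

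If none of these events occurs, each call selects at most one previously unselected word per level. At most $Q$ words per level are then ever selected. Each call adds at most $Q$ words per level, for a total of at most $Q^2\le P^2$. The simulation does not abort.

**Step 5: conclusion.** With probability $1-O(1/P)$, there is no abort and all projected queries and the projected output are typical. By Step 2 and induction on the calls, the true run equals the simulated run. If the called clients contain no word of $\mathcal W_m$ as a subsequence, then $\mathcal K_m$ is empty at the end. In that case $z_m(\Pi\hat{\mathbf x})=z_m^{\mathcal K}(\Pi\hat{\mathbf x})=0$. ∎

### C.3 Proof of Lemma 3

For $\pi\in\mathcal S$, let $\mathrm{pos}_\pi(h)$ be the length of the shortest prefix of $\pi$ containing $h$ as a subsequence. Let it be $\infty$ if there is no such prefix. Define

$$\beta=\frac{4e}{n}\,2^{B/m},\qquad Z(h)=\sum_{\pi\in\mathcal S}e^{-\beta\,\mathrm{pos}_\pi(h)},$$

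so that $Z(\emptyset)\le2^B$.

Fix $\pi$ and $h$. The finite values among $\mathrm{pos}_\pi(hj)$, $j\in[n]$, are distinct integers larger than $\mathrm{pos}_\pi(h)$, because position $\mathrm{pos}_\pi(hj)$ holds the letter $j$. Hence

$$\sum_{j=1}^nZ(hj)\le Z(h)\sum_{l\ge1}e^{-\beta l}\le\frac{Z(h)}\beta.$$

Let $H(h)$ consist of the clients $j$, other than the last letter of $h$, that satisfy $Z(hj)\le4Z(h)/(\beta n)$. At most $n/4$ clients violate this inequality, so $|H(h)|\ge3n/4-1\ge n/2$.

Every $h\in\mathcal W_m$ now satisfies

$$Z(h)\le2^B\Big(\frac4{\beta n}\Big)^m=e^{-m}.$$

Thus $\mathrm{pos}_\pi(h)\ge m/\beta=\frac{nm}{4e}2^{-B/m}$ for every $\pi\in\mathcal S$. ∎

### C.4 Proof of Theorem 2

Take the family $\mathcal S$ of Definition 2 and the rule of Lemma 3. Rescale (6) to

$$\hat f_j(\mathbf x)=10^6\,\delta\epsilon\,f_j\Big(\frac{\mathbf x}{10^5\delta}\Big).$$

On the event of Lemma 1, each $\hat f_j$ has Lipschitz constant at most $1010\epsilon\sqrt W\le L$. The initial gap of the average $\hat f$ is at most $1.3\cdot10^7\delta\epsilon K\le\Delta$. Also, $\|\nabla\hat f(\mathbf x)\|_\delta\ge2\epsilon$ whenever $z_m$ vanishes at the projection of $\mathbf x/(10^5\delta)$.

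A call to $\hat f_j$ is equivalent to a call to $f_j$, so Lemma 2 applies to the algorithm, stopped after $Q$ calls. For $P_0$ large, averaging gives a fixed value of the random data with two properties. The conclusions of Lemma 1 hold, and the conclusion of Lemma 2 holds with probability at least $0.9$ over the algorithm's randomness.

On this instance, with probability at least $0.5-0.1-0.1>0$, the output is stationary, the schedule lies in $\mathcal S$, and the conclusion of Lemma 2 holds. In such a run, the called clients contain a word of $\mathcal W_m$ as a subsequence. Its adjacent letters differ, so they come from different visits. The word is therefore a subsequence of the schedule. This gives $N\ge m$, and Lemma 3 gives $N\ge\frac{nm}{4e}2^{-B/m}$. ∎

### C.5 Proof of Corollary 3

For the lower bound, exact gradients satisfy Assumption 2 for every $\sigma$. Apply Theorem 2 with $Q=N$. For large $C$ we have $N\ge\max\{T,P_0\}$, so the dimension condition holds. We obtain

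$$B\ge m\log_2\frac{nm}{4eN}=\Omega\Big(T\log\frac{nT}N\Big),$$

because $m\ge T/(4C_0^2)$ and $nT/N\ge C$.

For the upper bound, let $r$ be the least nonnegative integer with $2nM/2^r\le N$. Since $N<2nM$, we have $r\ge1$. By minimality,

$$b=\frac n{2^r}>\frac N{4M}\ge\max\Big\{1,\frac{\sigma^2}{L^2}\Big\}$$

for large $C$. Theorem 1(a) then gives success with at most $N$ calls and

$$B=rM\le M\log_2\frac{4nM}N=O\Big(T\log\frac{nT}N\Big).$$

∎
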